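\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Comp}{\mathcal{C}_{comp}(\epsilon)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Bias and Variance Controlled Stochastic Method with Optimal Cost for Heterogeneous Non-convex Finite Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, the minimax cost of reaching $\E\|\nabla f(x)\|^2\le\epsilon$ for a non-convex finite sum in which each component has its own modulus of gradient continuity and its own price per oracle call. The answer is an integral over length scales. At each scale a component is ignored, sampled or evaluated, and the integrand is the best balance of the resulting bias, variance and price. A new method, \emph{filtered stochastic gradient} (FSG), attains this cost by making the biases of different scales add in squares. A matching lower bound holds for all randomized algorithms, with no logarithmic gap. Two consequences are a description of all achievable vectors of per-component query counts for smooth sums, and a complexity governed by the squared Shannon entropy of the smoothness constants when the gradients are $1/2$-H\"older. The theory also corrects the rate $\mathcal{O}(\min\{\epsilon^{-3/2},n^{1/4}/\epsilon\})$ stated by Bi and Gunn, which no algorithm attains under their assumptions.
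\end{abstract}

\section{Introduction}
The subject of this paper is the problem
\begin{equation}\label{problem}
\min_{x\in\R^d}f(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f(0)-\inf f\le\Delta,
\end{equation}
with differentiable and possibly non-convex $f_i$. We access it through the Incremental First-order Oracle (IFO) of \cite{agarwal}, to which we attach prices.

\begin{definition}
A priced IFO receives $i\in[n]$ and $x\in\R^d$, returns $(f_i(x),\nabla f_i(x))$, and charges a known price $c_i>0$. Unit prices give the usual IFO count.
\end{definition}

Most earlier work takes unit prices, a common smoothness constant $L$ and a bound $\mathcal S^*$ on the gradient variance. Put $N=L\Delta/\epsilon$ and $B=n\wedge(1+\mathcal S^*/\epsilon)$, where $a\wedge b=\min(a,b)$. Gradient descent (GD) uses $\mathcal O(nN)$ calls and stochastic gradient descent uses $\mathcal O(N+N\mathcal S^*/\epsilon)$ \cite{ghadimi}. SVRG needs $\mathcal O(n+n^{2/3}N)$ calls \cite{reddi,allenzhu} and SCSG needs $\mathcal O(B+B^{2/3}N)$ \cite{scsg}. SPIDER \cite{spider} and PAGE \cite{page} reach $\mathcal O(B+\sqrt BN)$, as does SNVRG \cite{snvrg} up to logarithms. Bi and Gunn \cite{vcsg} proposed to combine biased and unbiased estimators, and stated the rate $\mathcal O(\epsilon^{-3/2}\wedge n^{1/4}/\epsilon)$ for their method VCSG.

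On the other side, Arjevani et al.\ \cite{arjevani} proved an $\epsilon^{-3/2}$ lower bound for stochastic problems under mean-squared smoothness. Peng, Tang and Jia \cite{peng} recently proved $\Omega(n+\sqrt nN)$ for individually $L$-smooth sums without a variance constraint, and Wu et al.\ \cite{wu} extended this to higher-order oracles. Together with SPIDER and PAGE, \cite{peng} is the closest earlier result. It shows that the order of the total count cannot be lowered when all components are alike and $L$-smooth.

Three questions remain. First, components may differ in smoothness, both in the constant and in the exponent. Importance sampling replaces $L$ by the mean of the constants \cite{tyurin}, but it still needs Lipschitz gradients. Second, components may differ in price, as in gradient sliding \cite{lan}, so we want to know how often \emph{each} one must be called. Third, there is the question raised in \cite{vcsg} of how much bias an estimator should accept. One theorem answers all three.

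\begin{itemize}
\item We give the minimax cost for every list of regular moduli and every list of prices (Theorem~\ref{main} and Table~\ref{table}). The bounds of \cite{spider,page,peng} for individually smooth sums are the case of equal linear moduli and equal prices.
\item We construct an estimator whose biases at different scales add in squares along every trajectory (Theorem~\ref{biased}). The lower bound shows that its division between bias and variance is optimal.
\item We characterize the achievable per-component budgets (Corollary~\ref{budgets}), which strengthens both the known upper and lower bounds already for equal $L$. We also obtain an entropy formula for H\"older gradients (Corollary~\ref{entropy}) and the true complexity of the class studied in \cite{vcsg} (Corollary~\ref{variance}).
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{Cost of reaching $\E\|\nabla f\|^2\le\epsilon$. Prices are $1$ unless shown. In each row $N$ is the iteration count of GD for the mean of the constants, and $\pi_i=L_i/\sum_lL_l$.}\label{table}
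\begin{tabular}{|l|l|l|l|}\hline
Method & Components & Cost & Lower bound\\\hline
GD & $L$-smooth & $nN$ & \\\hline
SCSG & $L$-smooth, $\mathcal S^*$ & $B+B^{2/3}N$ & \\\hline
VCSG (as stated) & $L$-smooth, $\mathcal S^*$ & $\epsilon^{-3/2}\wedge n^{1/4}/\epsilon$ & refuted by Cor.~\ref{variance}\\\hline
SPIDER, PAGE & $L$-smooth, $\mathcal S^*$ & $B+\sqrt BN$ & \cite{peng} for $\mathcal S^*=\infty$\\\hline
PAGE \cite{tyurin} & $L_i$-smooth & $n+\sqrt nN$ & \cite{peng} for equal $L_i$\\\hline
FSG & moduli $\omega_i$, prices $c_i$ & $\sum_ic_i+\Delta/(b^*\sqrt\epsilon)$ & matching\\\hline
FSG & $(L_i,\frac12)$-H\"older & $n+N\big(\sum_i\pi_i\ln\frac e{\pi_i}\big)^2$ & matching\\\hline
\end{tabular}
\end{table}

Several ingredients are borrowed. Sampling differences at many scales is the idea of multilevel Monte Carlo \cite{heinrich,giles} and of SNVRG. Normalized steps with averaged or recursive estimates appear in \cite{spider,cutkosky}. Our filters combine the translation-invariant Haar transform \cite{coifman} with Tukey's twicing \cite{tukey}. The lower bound uses a hidden chain \cite{carmon}, gates that depend on the norm of a tail \cite{arjevani}, a weak signal spread over the components \cite{peng}, Gaussian conditioning as in \cite{bayati}, and frequency envelopes \cite{tao}. The main new steps are the filtered estimator and a masking construction that prevents one query from being informative at many scales. No proof below relies on a result from these papers.

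\section{Preliminaries}
All norms are Euclidean. Fix $\nu\in(0,1]$. The letter $C$ and the symbols $\lesssim$, $\gtrsim$, $\asymp$ stand for constants that depend only on $\nu$.

\begin{definition}\label{regular}
A function $\omega:(0,\infty)\to(0,\infty)$ is a regular modulus if $\mu^\nu\omega(r)\le\omega(\mu r)\le\mu\,\omega(r)$ for all $r>0$ and $\mu\ge1$. We set $\omega(0)=0$. Given regular moduli $\omega_1,\dots,\omega_n$, the class $\mathcal F$ consists of all problems \eqref{problem}, in any dimension, with
\[
\|\nabla f_i(x)-\nabla f_i(y)\|\le\omega_i(\|x-y\|)\qquad\text{for all }i,x,y .
\]
\end{definition}

Examples are $\omega_i(r)=L_ir^{\nu_i}$ with $\nu\le\nu_i\le1$, and sums, minima and maxima of these. A regular modulus is continuous, increasing and subadditive.

\begin{definition}
An algorithm chooses its queries, its stopping time and its output $\hat x$ as arbitrary measurable functions of earlier replies and a random seed. It is $\epsilon$-accurate if $\E\|\nabla f(\hat x)\|^2\le\epsilon$ on all of $\mathcal F$. The complexity $\Comp$ is the infimum, over $\epsilon$-accurate algorithms, of the worst-case expected total price.
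\end{definition}

Throughout we write and assume
\begin{equation}\label{standing}
\tau=\sqrt\epsilon,\qquad R=\Delta/\tau,\qquad \bar\omega=\frac1n\sum_i\omega_i,\qquad \bar\omega(R)\ge18\tau .
\end{equation}
For $L$-smooth components the assumption reads $L\Delta\ge18\epsilon$. Some such condition is needed, since the origin is already accurate when $\bar\omega(R)\le\tau/4$. The variance bound
\begin{equation}\label{var}
\sup_x\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\mathcal S^*
\end{equation}
is imposed only in Corollary~\ref{variance}.

\section{Filtered variance reduction with unbiased and biased estimation}\label{method}
A descent path has length of order $R$. Suppose we wish to travel a distance $b$ per unit of price. Define
\begin{gather}
\alpha_i(r)=\frac{\omega_i(r)}{n\tau},\qquad \beta_i(r)=\sqrt{\frac{bc_i}{r}},\notag\\
\Psi_b(r)=\min_{I\subseteq[n]}\Big\{\Big(\sum_{i\in I}\alpha_i(r)\Big)^2+\sum_{i\notin I}\big(\alpha_i(r)\beta_i(r)\wedge\beta_i(r)^2\big)\Big\},\qquad
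\mathcal E(b)=\int_0^\infty\Psi_b(r)\,\frac{dr}r.\label{functional}
\end{gather}
The set $I$ holds the components ignored at scale $r$, and the first term is their squared bias. The term $\alpha_i\beta_i$ is the variance of a sampled component, balanced against its price. The term $\beta_i^2$ is the price of evaluating a component once per distance $r$. By Lemma~\ref{scaling} there is a unique $b^*$ with $\mathcal E(b^*)=1$.

Take $b=b^*$ and define $\rho$ by $\bar\omega(\rho)=\nu\tau/4$, so that $\rho\le R$. For $k\in\mathbb Z$ put
\[
\alpha_{ik}=\alpha_i(2^k\rho),\quad\beta_{ik}=\beta_i(2^k\rho),\quad\sigma_k=\Psi_{b^*}(2^k\rho)^{1/2},\quad
\delta_{ik}=(\alpha_{ik}\wedge\beta_{ik})(\sigma_k\wedge\beta_{ik}).
\]
Let $m_i$ be the least $k\ge0$ with $\alpha_{ik}\ge\beta_{ik}$. A pair $(i,k)$ with $0\le k<m_i$ is \emph{sampled} if $\beta_{ik}\le\sigma_k$, and \emph{ignored} otherwise.

On sequences indexed by $\mathbb Z$ let $(A_ku)(j)=2^{-k}\sum_{l=0}^{2^k-1}u(j-l)$ and $D_k=A_k-A_{k+1}$. These filters commute and use only present and past values. Since $A_0$ is the identity, telescoping gives
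\begin{equation}\label{identity}
\mathrm{Id}=(2A_m-A_m^2)+\sum_{k=0}^{m-1}D_k(2-A_k-A_{k+1}).
\end{equation}
Algorithm~\ref{alg} applies \eqref{identity} to $g_i(j)=\nabla f_i(x_j)/n$ with $m=m_i$, drops the ignored terms and samples the others. The symbol $\mathrm{Coin}(p)$ denotes a fresh variable equal to $1/p$ with probability $p$ and to $0$ otherwise. The expression it multiplies is evaluated only when the coin is nonzero. All proofs are in the appendix.

\begin{algorithm}[ht]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{step length $\eta=200^{-1/\nu}\rho$, number of steps $K=2\lceil2R/\eta\rceil$}
Set $x_j=0$ for $j\le0$, and $Z_i(j)=g_i(0)$, $Y_{ik}(j)=0$ for $j<0$\;
\For{$j=0$ \KwTo $K-1$}{
 \For{$i\in[n]$}{
  $j'\gets2^{m_i}\lfloor j/2^{m_i}\rfloor$, and if $j'=j$ evaluate the anchor $g_i(j')$\;
  $Z_i(j)\gets g_i(j')+\mathrm{Coin}(2^{-m_i})\,\big(g_i(j)-g_i(j')\big)$\;}
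 \For{each sampled pair $(i,k)$}{
  Draw $l\in\{0,\dots,2^k-1\}$ and $l'\in\{0,\dots,2^{k+1}-1\}$ uniformly\;
  $Y_{ik}(j)\gets\mathrm{Coin}(2^{-k}\alpha_{ik}/\beta_{ik})\,\big(2g_i(j)-g_i(j-l)-g_i(j-l')\big)$\;}
 $v_j\gets\sum_i[(2A_{m_i}-A_{m_i}^2)Z_i](j)+\sum_{(i,k)\text{ sampled}}[D_kY_{ik}](j)$\;
 $x_{j+1}\gets x_j-\eta v_j/\|v_j\|$, with $0/0=0$\;}
\Output{$x_J$, with $J$ uniform among the $K/2$ indices of smallest $\|v_j\|$}
\caption{Filtered stochastic gradient (FSG)}\label{alg}
\end{algorithm}

Write $\bar Y_{ik}=(2-A_k-A_{k+1})g_i$ and $\tau_0=\tau/200$. By \eqref{identity}, $v_j-\nabla f(x_j)=e^{\rm var}(j)-e^{\rm bias}(j)$, where
\[
e^{\rm var}=\sum_i(2A_{m_i}-A_{m_i}^2)(Z_i-g_i)+\sum_{\text{sampled}}D_k(Y_{ik}-\bar Y_{ik}),\qquad
e^{\rm bias}=\sum_{\text{ignored}}D_k\bar Y_{ik}.
\]

\subsection{Analysis of the unbiased part}
The first error is a weighted sum of martingale differences, so it can be controlled at each step.
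\begin{theorem}\label{unbiased}
For $0\le j<K$ we have $\E\|e^{\rm var}(j)\|^2\le243\,\tau_0^2$.
\end{theorem}

\subsection{Analysis of the biased part}
The components ignored at level $k$ cause an error of size $\mathcal O(\tau\sigma_k)$. The triangle inequality would give $\tau\sum_k\sigma_k$, but only $\sum_k\sigma_k^2$ is bounded. The filters $D_k$ close this gap on average over time, even though the trajectory depends on the errors.
\begin{theorem}\label{biased}
On every run, $\frac1K\sum_{j=0}^{K-1}\|e^{\rm bias}(j)\|^2\le108\,\tau_0^2$.
\end{theorem}

\subsection{Convergence analysis over all steps}
\begin{theorem}\label{upper}
Algorithm~\ref{alg} is $\epsilon$-accurate. Its expected number of calls to $f_i$ is at most $1+\frac{CR}{b^*c_i}\sum_k\delta_{ik}$, and its expected total price is at most $\sum_ic_i+CR/b^*$.
\end{theorem}

\subsection{Best of three worlds}
Our main result says that no method improves on this combination of ignoring, sampling and evaluating.
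\begin{theorem}\label{main}
For every $n\ge1$, all regular moduli $\omega_i$, all prices $c_i>0$, and all $\Delta,\epsilon>0$ satisfying \eqref{standing},
\[
\Comp\;\asymp\;\sum_{i=1}^nc_i+\frac{\Delta}{b^*\sqrt\epsilon},\qquad\text{where }\mathcal E(b^*)=1 .
\]
\end{theorem}

\section{Application}
We now evaluate the formula in several settings. Varying the prices yields the whole set of feasible query counts.

\begin{corollary}[Per-component budgets]\label{budgets}
Let $\nu>1/2$. For $q\in(0,\infty)^n$ put $V(q)=n^{-2}\sum_i\omega_i(R/q_i)^2$.
\begin{itemize}
\item If $V(q)\le\epsilon$, some $\epsilon$-accurate algorithm calls each $f_i$ at most $1+Cq_i$ times in expectation.
\item If an $\epsilon$-accurate algorithm calls each $f_i$ at most $q_i$ times in expectation on all of $\mathcal F$, then $V(q)\le C\epsilon$.
\end{itemize}
\end{corollary}

For $L$-smooth components the criterion is $\sum_iq_i^{-2}\lesssim(n/N)^2$. The known rate $\sqrt nN$ is the single point $q_i=N/\sqrt n$ of this region. For instance, any $k$ chosen components can be called only $\mathcal O(1+\sqrt kN/n)$ times each while the total stays optimal.

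\begin{corollary}[Entropy formula]\label{entropy}
Let $c_i=1$ and $\omega_i(r)=L_ir^\nu$. Put $\pi_i=L_i/\sum_lL_l$ and $N=\Delta(\frac1n\sum_iL_i)^{1/\nu}\epsilon^{-(1+\nu)/(2\nu)}$. Then $\Comp\asymp n+N\mathcal H_\nu(\pi)$, where
\[
\mathcal H_\nu(\pi)=\begin{cases}
1,&\nu<1/2,\\
\big(1+\sum_i\pi_i\ln(1/\pi_i)\big)^2,&\nu=1/2,\\
\big(\sum_i\pi_i^{2/(1+2\nu)}\big)^{(1+2\nu)/(2\nu)},&\nu>1/2 .
\end{cases}
\]
\end{corollary}

Unequal prices produce a further effect, which comes from Theorem~\ref{biased}. Let $\nu<1/2$ and $\alpha_i(r)=(r/c_i)^\nu$, so that following any single $f_i/n$ with accuracy $\tau$ along the path costs about $R$. With $c_i=1$, Corollary~\ref{entropy} gives the leading term $Rn^{1/\nu}$. With $c_i=2^i$, the choice $I=\{i:c_i\ge r\}$ and Lemma~\ref{scaling} give $\mathcal E(1)\asymp n$, so the leading term is only $Rn^{1+1/(2\nu)}$. Components that are equally hard on their own are polynomially cheaper to combine when they act at different scales.

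\begin{corollary}[Bounded variance]\label{variance}
Let $c_i=1$ and $\omega_i(r)=Lr^\nu$, and restrict $\mathcal F$ by \eqref{var}. With $N$ as in Corollary~\ref{entropy} and $B=n\wedge(1+\mathcal S^*/\epsilon)$, the complexity is of order
\[
B+N\quad(\nu<\tfrac12),\qquad B+N\ln^2(eB)\quad(\nu=\tfrac12),\qquad B+NB^{1-1/(2\nu)}\quad(\nu>\tfrac12).
\]
\end{corollary}

The case $\nu=1$ is the class of \cite{vcsg}. If $L\Delta$ and $\mathcal S^*$ are constants and $n=\lceil1/\epsilon\rceil$, its complexity is $\Theta(\epsilon^{-3/2})$, whereas Corollary~3.1 of \cite{vcsg} asserts $\mathcal O(\epsilon^{-5/4})$. The factor $n^{1/4}$ there must therefore be replaced by $n^{1/2}$.

\section{Discussion}
The cost of a heterogeneous non-convex finite sum is decided by one estimation problem per length scale, and the errors of these problems add in squares. This fixes how much bias to accept and how often to call each component. The result has limits. FSG needs the moduli and $\Delta$, and it stores past iterates. We count oracle prices only and report no experiments. The hard instances have large dimension, and we do not treat moduli that grow more slowly than every power.

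\appendix
\section{Technique lemmas}

\begin{lemma}\label{scaling}
We have $\sum_i(\alpha_i\wedge\beta_i)^2\le\Psi_b\le\sum_i\beta_i(\alpha_i\wedge\beta_i)$ and $0<\mathcal E(b)<\infty$. For $\mu\ge1$,
\[
\mu^{2\nu/(1+2\nu)}\mathcal E(b)\le\mathcal E(\mu b)\le\mu^{2/3}\mathcal E(b),
\]
with equality on the left if $\omega_i(r)=L_ir^\nu$ for all $i$. In particular $b^*$ exists and is unique.
\end{lemma}
\begin{proof}
The first claim follows from $(\sum_I\alpha_i)^2\ge\sum_I\alpha_i^2$ and from the choice $I=\emptyset$. The bounds $\Psi_b\le(\sum_i\alpha_i)^2$ and $\Psi_b\le b\sum_ic_i/r$ make the integral converge at $0$ and at $\infty$. The minimum in \eqref{functional} is nondecreasing and homogeneous of degree two in $(\alpha,\beta)$. Substitute $r=\mu^{1/(1+2\nu)}r'$ for the left inequality and $r=\mu^{1/3}r'$ for the right one, and use Definition~\ref{regular}.
\end{proof}

\begin{lemma}\label{levels}
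(a) $\sigma_{k+1}\ge\sigma_k/\sqrt2$, $\ \sum_{k\in\mathbb Z}\sigma_k^2\le3$ and $\sum_{k\ge0}\sigma_k^2\ge1/4$.

(b) $\sigma_k\ge\alpha_{ik}\wedge\beta_{ik}$. Hence $\delta_{ik}\ge\alpha_{ik}^2$ for $0\le k<m_i$, and $\delta_{ik}=\beta_{ik}^2$ for $k\ge m_i$.

(c) $\sigma_k^2\le\sum_i\delta_{ik}\le2\sigma_k^2$. Hence $\sum_{i,k}\delta_{ik}\le6$.
\end{lemma}
\begin{proof}
(a) Multiplying $r$ by $\mu\in[1,2]$ multiplies each $\alpha_i$ and $\beta_i$ by a factor in $[2^{-1/2},2]$, and so multiplies $\Psi_b$ by a factor in $[1/2,4]$. Since $\mathcal E(b^*)=1$, the sum $\sum_k\sigma_k^2$ lies between $1/(4\ln2)>1/3$ and $2/\ln2<3$. Also $\sum_{k<0}\sigma_k^2\le(\nu/4)^2/(4^\nu-1)\le1/16$.

(b) This follows from Lemma~\ref{scaling}.

(c) For a minimizing $I$ we have $\sum_{I}\delta_{ik}\le\sigma_k\sum_I\alpha_{ik}\le\sigma_k^2$ and $\sum_{i\notin I}\delta_{ik}\le\sigma_k^2$. For the lower bound take instead $I=\{i:\beta_{ik}>\sigma_k\}$ and $X=\sum_I\alpha_{ik}$. By (b), $\sum_I\delta_{ik}=\sigma_kX$, which suffices if $X\ge\sigma_k$. Otherwise $\sigma_k^2\le X^2+\sum_{i\notin I}\delta_{ik}\le\sum_i\delta_{ik}$.
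\end{proof}

\begin{lemma}\label{frame}
For finitely many sequences $e_k\in\ell^2(\mathbb Z;\R^d)$ with $k\ge0$, we have $\|\sum_kD_ke_k\|^2\le\sum_k\|e_k\|^2$.
\end{lemma}
\begin{proof}
If $\mathsf S$ is the delay by $2^k$ steps, then $A_{k+1}=\frac12(\mathrm{Id}+\mathsf S)A_k$ and $D_k=\frac12(\mathrm{Id}-\mathsf S)A_k$. These operators commute, so the parallelogram law gives $\|A_k^*u\|^2=\|A_{k+1}^*u\|^2+\|D_k^*u\|^2$. Hence $\sum_k\|D_k^*u\|^2\le\|u\|^2$, which is the dual form of the claim.
\end{proof}

\begin{lemma}\label{gauss}
Let $G\in\R^{p\times d}$ have independent $\mathcal N(0,1/d)$ entries. A procedure adaptively asks for boundedly many products $G^\top\mathbf a$ and for at most $q$ products $Gw$. With probability at least $1-qp/(d\delta^2)$, every requested $w$ satisfies $\|\Pi_{\mathcal A}^\perp Gw\|\le\delta\|w\|$. Here $\mathcal A$ is the span of the vectors $\mathbf a$ requested before $w$, and $\Pi$ denotes orthogonal projection.
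\end{lemma}
\begin{proof}
Let $\mathcal W$ be the span of the earlier $w$. Given the history, the block of $G$ on $\mathcal A^\perp\times\mathcal W^\perp$ has independent $\mathcal N(0,1/d)$ entries, and the rest of $G$ is known. This holds by induction: in suitable orthonormal bases a new request reveals at most one row or column of the block, and the other entries are independent of it.

Let $o_1,o_2,\dots$ be the Gram--Schmidt vectors of the requested $w$, and let $\mathcal A_l$ be the span in force when $o_l$ is created. Then $\E\sum_l\|\Pi_{\mathcal A_l}^\perp Go_l\|^2\le qp/d$. By Markov's inequality the sum is at most $\delta^2$ with the stated probability. The spans increase, so on that event
\[
\|\Pi_{\mathcal A}^\perp Gw\|\le\sum_l|\ip w{o_l}|\,\|\Pi^\perp_{\mathcal A_l}Go_l\|\le\delta\|w\|.\qedhere
\]
\end{proof}

\section{Analysis of the estimator}
Steps have length at most $\eta$, so Definition~\ref{regular} gives
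\begin{equation}\label{increment}
\|g_i(j)-g_i(j')\|\le\tau_0\alpha_{ik}\qquad\text{whenever }|j-j'|\le2^k .
\end{equation}
The difference in $Y_{ik}(j)$, and its mean $\bar Y_{ik}(j)$, therefore have norm at most $3\tau_0\alpha_{ik}$.

\subsection*{Proof of Theorem~\ref{unbiased}}
Each of $Z_i(j)-g_i(j)$ and $Y_{ik}(j)-\bar Y_{ik}(j)$ has mean zero given all earlier draws and the other draws of step $j$. These vectors are therefore pairwise orthogonal in $L^2$. By \eqref{increment} their second moments are at most $2^{m_i}\tau_0^2\alpha_{im_i}^2$ and $9\cdot2^k\tau_0^2\alpha_{ik}\beta_{ik}$ respectively. The first vector vanishes if $m_i=0$.

The squared coefficients of $D_k$ sum to $2^{-k-1}$, and those of $(2-A_m)A_m$ sum to at most $9\cdot2^{-m}$. For sampled pairs $\alpha_{ik}\beta_{ik}=\delta_{ik}$. For $m_i\ge1$, Lemma~\ref{levels}(b) gives $\alpha_{im_i}^2\le4\alpha_{i,m_i-1}^2\le4\delta_{i,m_i-1}$. Thus
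\[
\E\|e^{\rm var}(j)\|^2\le(36+\tfrac92)\,\tau_0^2\sum_{i,k}\delta_{ik}\le243\,\tau_0^2.\tag*{$\square$}
\]

\subsection*{Proof of Theorem~\ref{biased}}
For $0\le j<K$ let $e_k(j)$ be the sum of $\bar Y_{ik}(j)$ over the $i$ ignored at level $k$, and put $e_k(j)=0$ for other $j$. The filters do not look ahead and $\bar Y_{ik}(j)=0$ for $j<0$. So $e^{\rm bias}=\sum_kD_ke_k$ on $\{0,\dots,K-1\}$. Ignored pairs have $\delta_{ik}=\alpha_{ik}\sigma_k$, and hence $\|e_k(j)\|\le6\tau_0\sigma_k$ by Lemma~\ref{levels}(c). Lemma~\ref{frame} bounds the sum of squares by $36K\tau_0^2\sum_k\sigma_k^2\le108K\tau_0^2$. \hfill$\square$

\subsection*{Proof of Theorem~\ref{upper}}
Let $\bar e^2=\frac1K\sum_j\|v_j-\nabla f(x_j)\|^2$. The two previous theorems give $(\E\bar e^2)^{1/2}\le26\tau_0$. The gradient of $f$ has modulus $\bar\omega$, and $\bar\omega(\eta)\le\tau_0$. Hence
\[
f(x_{j+1})\le f(x_j)-\eta\|v_j\|+\eta\|v_j-\nabla f(x_j)\|+\eta\tau_0 .
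\]
Summing and using $\eta K\ge4R$ gives $\frac1K\sum_j\|v_j\|\le\tau/4+\tau_0+\bar e$. The output rule ensures $\|v_J\|\le\frac2K\sum_j\|v_j\|$ and $\E\|v_J-\nabla f(x_J)\|^2\le2\E\bar e^2$. By Minkowski's inequality,
\begin{equation}\label{final}
(\E\|\nabla f(x_J)\|^2)^{1/2}\le\tau/2+2\tau_0+(2+\sqrt2)(\E\bar e^2)^{1/2}\le0.96\,\tau .
\end{equation}
An anchor takes one call, a difference in $Z_i$ at most two, and a difference in $Y_{ik}$ at most three. Since $2^{-k}=\rho\beta_{ik}^2/(b^*c_i)$, the expected number of calls to $f_i$ is at most
\[
1+3K\Big(2^{-m_i}+\sum_{k:\,(i,k)\text{ sampled}}2^{-k}\frac{\alpha_{ik}}{\beta_{ik}}\Big)\le1+\frac{3K\rho}{b^*c_i}\sum_k\delta_{ik}.
\]
Finally $K\rho\lesssim R$ and $\sum_{i,k}\delta_{ik}\le6$. \hfill$\square$

\section{Lower bound analysis}
We give the lemmas first and then prove Theorem~\ref{main}.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{\textit{Proof sketch.} A clock variable $t$ must travel a distance $T$. At every scale, each stretch of the clock carries a hidden vector. Gates let the clock advance only if many of the current hidden vectors have been found, and a hidden chain prevents jumping ahead. Each component carries a share of the hidden vectors under Gaussian noise. Further noise at neighbouring scales limits the information in one query, summed over all scales.}}

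\begin{lemma}\label{startup}
$\Comp\ge\frac12\sum_ic_i$.
\end{lemma}
\begin{proof}
On $\R$ let $f_l(0)=0$ and $f_l'(x)=\frac12\operatorname{sign}(x)\,\omega_l(|x|)$ for all $l$. By subadditivity this instance lies in $\mathcal F$. Form a second instance by subtracting $3n\tau x$ from $f_i$. Since $\bar\omega(R/3)\ge6\tau$, its minimizer lies in $[0,R/3]$, so its gap is at most $\Delta$. At every point the squared gradients of the two objectives sum to at least $9\epsilon/2$. The two runs agree unless $f_i$ is called. On the first instance an accurate algorithm therefore omits $f_i$ with probability at most $4/9$. This holds for every $i$.
\end{proof}

\subsection{Choice of amplitudes}
From now on fix an integer $\bar k$ with
\begin{equation}\label{kbar}
\sum_{k=0}^{\bar k}\sigma_k^2\ge1/5 .
\end{equation}

\begin{lemma}\label{select}
There are sets $\mathcal K_i\subseteq\{0,\dots,\bar k\}$ and numbers $\theta_{ik}\ge0$, vanishing for $k\notin\mathcal K_i$, with the following properties, where $\theta_k=\sum_i\theta_{ik}$.

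(a) $\sum_k\theta_k^2=1$, $\ \theta_{ik}\lesssim\alpha_{ik}$ and $\theta_{ik}\theta_k\lesssim\alpha_{ik}\beta_{ik}$.

(b) $\sum_i\sum_{k\in\mathcal K_i}\alpha_{ik}^2\le6$.

(c) $2^{\nu(k'-k)}\le\alpha_{ik'}/\alpha_{ik}\le2^{3(k'-k)/4}$ for $k<k'$ in $\mathcal K_i$.
\end{lemma}
\begin{proof}
Let $J_i=\{k:0\le k\le\bar k,\ k<m_i\}$. We use Lemma~\ref{levels} throughout. The sum of $\delta_{ik}$ over all $i$ and $0\le k\le\bar k$ is at least $1/5$. Also $\sum_{k\ge m_i}\delta_{ik}=2\beta_{im_i}^2\le2\alpha_{im_i}^2$. Over the $i$ with $m_i=0$ these tails total at most $2(\nu/4)^2\le1/8$. If $1\le m_i\le\bar k$, the tail is at most $8\delta_{i,m_i-1}$. Hence $\sum_i\sum_{k\in J_i}\delta_{ik}\ge1/120$.

Let $\mathcal K_i$ consist of the $k\in J_i$ such that $\delta_{il}\le2^{|l-k|/4}\delta_{ik}$ for all $l\in J_i$. Given $j\in J_i$, a maximizer $k\in J_i$ of $2^{-|j-k|/4}\delta_{ik}$ lies in $\mathcal K_i$ by the triangle inequality, and it satisfies $\delta_{ij}\le2^{-|j-k|/4}\delta_{ik}$. Summing over $j$ shows $\sum_i\sum_{k\in\mathcal K_i}\delta_{ik}\gtrsim1$.

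For $k\in\mathcal K_i$ put $\theta_{ik}=\delta_{ik}/(\Lambda\sigma_k)$, with $\Lambda$ chosen so that $\sum_k\theta_k^2=1$. Then $1\lesssim\Lambda\sum_k\theta_k\sigma_k\le\sqrt3\Lambda$. Part (a) follows from $\theta_k\le2\sigma_k/\Lambda$ and $\delta_{ik}=\alpha_{ik}(\sigma_k\wedge\beta_{ik})$. Part (b) follows from $\alpha_{ik}^2\le\delta_{ik}$. In (c) the left inequality is regularity. The right one holds because $\delta_{ik'}\le2^{(k'-k)/4}\delta_{ik}$, while $\sigma_k\wedge\beta_{ik}$ falls by a factor of at most $\sqrt2$ per level.
\end{proof}

\subsection{The objective without noise}
We keep only the levels with $\theta_k>0$. Let $r_0\ge8$ be an even integer fixed below, and put $r_k=2^kr_0$ and $T=4r_{\bar k}$. The variables are $t\in\R$, a block $y_k\in\R^d$ for each level, and blocks $x_1,\dots,x_T\in\R^d$. Write $z=(t,y)$. Fix a smooth even $\phi:\R\to[0,1]$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

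A \emph{cell} of level $k$ is a pair $u=(k,a)$ with $a\in r_k\mathbb Z\cap[0,T]$. It has the cutoff
\[
\chi_u(z)=\phi\big((t-a)/r_k\big)\,\phi\big(\|y\|/r_k\big).
\]
A \emph{node} is a cell with $a/r_k\equiv2\pmod4$. At any $z$, at most one node of each level has a nonzero cutoff. A node is \emph{active} at $j\in[T]$ if $|j-a|\le r_k/2$. Level $k$ has $T/(4r_k)$ nodes, and each is active at $r_k+1$ indices. In sums over nodes, $k$ denotes the level of the node.

Let $G$ be a matrix with $d$ columns and independent $\mathcal N(0,1/d)$ entries. It has a row $G_v$ for each node, a row $G_j$ for each $j\in[T]$, and a row $G_\varphi$ for each feature defined in Section~\ref{noise}. The number of rows does not depend on $d$. So the event $\mathcal G$ that $\frac34\|\mathbf a\|\le\|G^\top\mathbf a\|\le\frac54\|\mathbf a\|$ for all $\mathbf a$ has probability tending to $1$ as $d\to\infty$.

For $\xi\in\R^T$ and $j\ge1$ let $p_j=((\xi_l-1)_+\mathbf 1_{l\ge j})_{l\in[T]}$ and $Q_j=\|p_j\|^2$. Thus $Q_j=0$ for $j>T$. Put $Q_0=1$, and
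\[
\psi(q)=(1-q)_+^2,\qquad\varrho(s)=(1+s)^h\ \text{ with }h=\frac2{2+\nu},\qquad\Gamma(s)=\int_{-\infty}^s(1-|s'-1|)_+\,ds'.
\]
Let $H_r$ be the Huber function: $H_r(0)=0$, and $\nabla H_r$ is the projection onto the ball of radius $r$. Define
\begin{align*}
P_k(z)&=\sum_{v\text{ node of level }k}\chi_v(z)\ip{G_v}{y_k},\\
E_j(y)&=\sum_{v\text{ active at }j}\theta_k^2\Big(1-\phi\big(8\|y_k/\theta_k-G_v\|\big)\Big),\\
M(t,\xi)&=\sum_{1\le j<t}\Gamma(t-j)\,\psi\big(Q_j/\varrho(t-j)^2\big),\\
U(z,\xi)&=\sum_{j=1}^T\phi\big(\tfrac{t-j}2\big)\,\phi(16E_j)\,\big(1-\psi(Q_{j-1})\big)\,(2+\arctan\xi_j),\\
F_0(z,\xi)&=-t+2M+\kappa\Big(H_{r_0}(y)+\sqrt{1+\textstyle\sum_j(-1-\xi_j)_+^2}-U\Big),\qquad F=F_0-\kappa\sum_k\theta_kP_k .
\end{align*}
We call $\phi(16E_j)$ the $j$-th gate. To hide the chain, substitute $\xi_j=\phi(\|x\|/R_1)\ip{G_j}{x_j}$ and add $(W/R_1)H_{R_1}(x)$. This turns $F_0$ and $F$ into functions $\tilde F_0$ and $\tilde F$ of $(z,x)$.

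\begin{lemma}\label{chain}
There are $r_0$ and $\kappa\in(0,1]$ depending only on $\nu$, and $W,R_1$ depending only on $\nu$ and $T$, such that on $\mathcal G$:

(a) $\nabla\tilde F_0$ has modulus $C(r\wedge r^\nu)$;

(b) $\tilde F(0)-\inf\tilde F\le CT$;

(c) $\|\nabla\tilde F\|\ge\kappa/320$ wherever $\xi_T\le1$.
\end{lemma}
\begin{proof}
\emph{Bounded terms.} Each $E_j$ has at most one term per block, and $\sum_k\theta_k^2=1$. So its gradient and Hessian are bounded by absolute constants. Near any $t$, the function $U$ is a sum of boundedly many products of bounded functions with bounded Lipschitz gradients. Hence $\nabla U$ is bounded and Lipschitz with absolute constants. Since $\|y\|\|\nabla\chi_v\|$ is bounded and $\sum_k\theta_k\|y_k\|\le\|y\|$, the gradient of $\sum_k\theta_kP_k$ is bounded too. None of these bounds depends on $r_0$. Choose $r_0$ to exceed the sum of the two gradient bounds by at least $1$.

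\emph{Modulus of $\nabla M$.} The gradient of $\psi(Q_j/\varrho^2)$ in $(\xi,\varrho)$ is $1/\varrho$ times a bounded Lipschitz function of $p_j/\varrho$ that vanishes outside the unit ball. Moreover $0<\varrho'\le1$ and $|\varrho''|\le1/\varrho$, and $\Gamma$ is constant outside $[0,2]$. With $s=t-j>0$, the gradient of the $j$-th term of $M$ thus has norm at most $C(1\wedge s)/\varrho(s)$ and local Lipschitz constant at most $C/\varrho(s)^2$.

Take two points at distance $r$ with clocks $t\le t'$. The gradient of the $j$-th term changes by at most $C(\varrho^{-1}\wedge r\varrho^{-2})$. Here $\varrho=\varrho(t-j)$ if $j\le t$, and $\varrho=\varrho(t'-j)$ if $t<j<t'$; the second case uses $(1\wedge s)\varrho(s)\le2s$. This change is at most $C(r\wedge r^\nu)\varrho^{-1-\nu}$. Since $h(1+\nu)>1$, the sum over $j$ is at most $C(r\wedge r^\nu)$. So $\nabla F_0$ has modulus $C(r\wedge r^\nu)$.

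\emph{Proof of (a) and (b).} The map $x\mapsto\xi$ has first derivative at most $C$ and second derivative at most $C/R_1$. Also $\|\nabla_\xi F_0\|\le CT$. Choose $W\asymp T$ so that the $x$-gradient of $F_0(z,\xi(x))$ has norm at most $W-1$. The variation of the Jacobian and the Huber term add at most $CW(1\wedge r/R_1)$ to the modulus. This is at most $C(r\wedge r^\nu)$ once $R_1\ge W^{1/\nu}$, which proves (a). For (b), note that $\tilde F(0)\le1$ and $M\ge(t-T-3)_+$. Furthermore $U$ is bounded and $|\sum_k\theta_kP_k|\le CT$.

\emph{The clock derivative.} Let $\psi_j=\psi(Q_j/\varrho(t-j)^2)$ for $1\le j\le t$, and $\psi_j=0$ for other $j$. Differentiation gives
\[
-\nabla_\xi M=\sum_ja_jp_j,\qquad \partial_tM=\sum_j\Gamma'(t-j)\psi_j+\sum_ja_jQ_j\frac{h}{1+t-j},
\]
with coefficients $a_j\ge0$ that vanish unless $1\le j<t$ and $\|p_j\|<\varrho(t-j)$. For $l\ge0$, group the $j$ with $a_j>0$ and $2^l\le1+t-j<2^{l+1}$, and let $j_*$ be the least index in the group. All $p_j$ have nonnegative entries, and $\ip{p_j}{p_{j_*}}=Q_j$ for $j\ge j_*$. The group therefore has $\sum a_jQ_j\le\ip{-\nabla_\xi M}{p_{j_*}}\le2^{(l+1)h}\|\nabla_\xi M\|$. Since $h<1$, summing over $l$ yields
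\begin{equation}\label{drift}
\Big|\partial_tM-\sum_j\Gamma'(t-j)\psi_j\Big|\le C\|\nabla_\xi M\| .
\end{equation}

\emph{The gradient of $F$ is large.} Suppose that $\xi_T\le1$ and $\|\nabla F\|\le\kappa/80$. Every term of $F$ is nonincreasing in every $\xi_j$, so the $\xi$-derivatives cannot cancel. Hence $\|\nabla_\xi M\|\le\kappa$, and the square-root term forces $\xi_j\ge-2$ for all $j$. By \eqref{drift}, $|2\sum_j\Gamma'(t-j)\psi_j-1|\le C\kappa$. Fix $\kappa$ so that $C\kappa\le1/2$.

The weights $\Gamma'(t-j)$, $j\in\mathbb Z$, sum to one and are supported on $\{l-1,l\}$, where $l=\lfloor t\rfloor$. So one of $\psi_{l-1},\psi_l$ is at least $1/4$, which gives $l\ge1$ and $Q_l\le9$. Also one of them is at most $3/4$, which gives $Q_{l-1}\ge1/8$ (for $l=1$ this holds by definition). Since $Q_j=0$ for $j\ge T$, we have $l\le T$. It follows that $-2\le\xi_l\le4$.

The choice of $r_0$ forces $\|y\|\le r_0$, so all cutoffs are flat in $y$. Let $v$ be a node of level $k$ that is active at $l$. Any node that is active at an index within distance $4$ of $t$ has cutoff $1$ at $z$. Thus $\chi_v(z)=1$, and no other node of level $k$ enters a gate that contributes to $\nabla U$. As $\phi$ is nonincreasing on $[0,\infty)$, we get $\nabla_{y_k}F=\kappa\mu(y_k-\theta_kG_v)$ for some $\mu\ge1$. Therefore
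\[
E_l\le64\sum_{v\text{ active at }l}\|y_k-\theta_kG_v\|^2\le64/80^2<1/16,
\]
and the $l$-th gate equals $1$. Now $|\partial_{\xi_l}F|\ge\kappa(1-\psi(1/8))/17>\kappa/80$, a contradiction.

\emph{Proof of (c).} If $\|x\|\ge R_1$, then $\|\nabla_x\tilde F\|\ge1$ by the choice of $W$. Otherwise
\[
\ip{G_j}{\nabla_{x_j}\tilde F}=\|G_j\|^2\,\partial_{\xi_j}F+W\xi_j/R_1,\qquad\partial_{\xi_j}F\le0 .
\]
For $\xi_j\le\sqrt{R_1}$ this gives $|\partial_{\xi_j}F|\le2\|\nabla_{x_j}\tilde F\|+2W/\sqrt{R_1}$. For $\xi_j>\sqrt{R_1}\ge2$, the only contributions to $\partial_{\xi_j}F$ come from $\arctan\xi_j$ and from at most $T$ terms of $M$ with $\varrho\ge\xi_j-1$. In that case $|\partial_{\xi_j}F|\le CT/\sqrt{R_1}$. For large $R_1$ we obtain $\kappa/80<\|\nabla F\|\le2\|\nabla\tilde F\|+\kappa/160$.
\end{proof}

\subsection{The noise}\label{noise}
Fix $i$ and list $\mathcal K_i$ as $k_1<\dots<k_p$. Write $w_\ell=\alpha_{ik_\ell}$, $\bar r_\ell=r_{k_\ell}$ and $\lambda=2^{\nu/8}$. Lemma~\ref{select}(c) gives
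\begin{equation}\label{lacunary}
w_{\ell+1}\ge\lambda^2w_\ell,\qquad w_{\ell+1}/\bar r_{\ell+1}\le\lambda^{-2}w_\ell/\bar r_\ell .
\end{equation}
The \emph{features} of $(i,k_\ell)$ are the following functions of $z$:
\begin{itemize}
\item $\lambda^sw_\ell\,\chi_u$, for $0\le s\le p-\ell$ and each cell $u$ of level $k_{\ell+s}$;
\item $\lambda^sw_\ell\,(\chi_v-\chi_v(a,0))\,\chi_u$, for $1\le s<\ell$, each node $v$ of level $k_\ell$ and each cell $u=(k_{\ell-s},a)$.
\end{itemize}
Features with different indices have different rows of $G$. The noise of component $i$ is
\[
\Xi_i(z)=\sum_{k\in\mathcal K_i}\ \sum_{\varphi\text{ feature of }(i,k)}\varphi(z)\ip{G_\varphi}{y_k}.
\]

\begin{lemma}\label{noisebound}
On $\mathcal G$, the gradients of $\Xi_i$ and of $\sum_k\theta_{ik}P_k$ have modulus $C\alpha_i(\rho r)$, and $\sum_i\|\nabla\Xi_i\|^2\le C$. For any weights $\vartheta_i\in[0,2]$, the function $\sum_i\vartheta_i\Xi_i$ has gradient norm at most $C$ and absolute value at most $CT$.
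\end{lemma}
\begin{proof}
Consider a feature of $(i,k_\ell)$ whose cell $u$ has level $k_e$. It vanishes for $\|y\|\ge2\bar r_e$, and by \eqref{lacunary}
\[
\|\nabla^q\varphi\|\le C\lambda^{-|e-\ell|}\,w_e\,\bar r_e^{\,-q}\qquad(q=0,1,2).
\]
For the second kind of feature this uses $|\chi_v-\chi_v(a,0)|\le C\bar r_e/\bar r_\ell$ on the support of $\chi_u$. Such a feature is identically zero unless the supports of $\chi_u$ and $\chi_v$ meet. So for fixed $\ell$ and $e$, each $z$ lies in boundedly many supports.

Summing over $\ell$, the terms of $\Xi_i$ with a given $e$ have gradient at most $Cw_e$ and Hessian at most $Cw_e/\bar r_e$. The same bounds hold for $\theta_{ik_e}P_{k_e}$, because $\theta_{ik_e}\lesssim w_e$. By \eqref{lacunary} and regularity, both moduli are at most
\[
C\sum_ew_e(1\wedge r/\bar r_e)\lesssim\max_ew_e(1\wedge r/\bar r_e)\le\alpha_i(\rho r).
\]
The same estimates bound $\|\nabla\Xi_i\|$, and the sum of $|\varphi|+\|y\|\|\nabla\varphi\|$ over the features of $i$, by $Cw_p$. By Lemma~\ref{select}(b) the squares of these bounds sum over $i$ to at most $C$. Since $\|G\|\le5/4$, the Cauchy--Schwarz inequality gives
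\[
\Big\|\nabla\sum_i\vartheta_i\Xi_i\Big\|\lesssim\Big(\sum_\varphi\varphi^2\Big)^{1/2}+\|y\|\Big(\sum_\varphi\|\nabla\varphi\|^2\Big)^{1/2}\lesssim1 .
\]
The bound on the value follows because the noise vanishes at $y=0$ and for $\|y\|\ge T$.
\end{proof}

The next lemma says that on any finite query set the noise can imitate every node, at a total cost that does not depend on the number of levels.

\begin{lemma}[Masking]\label{mask}
Fix $i$ and a finite set $X$ of points $z$. For each node $v$ whose level $k$ lies in $\mathcal K_i$ there is a vector $\mathbf m_{iv}$, indexed by the features of $(i,k)$, such that
\[
\sum_\varphi\mathbf m_{iv}(\varphi)\,\varphi=\alpha_{ik}\chi_v\ \text{ on }X,\qquad\text{and}\qquad\sum_v\|\mathbf m_{iv}\|^2\le C|X| .
\]
\end{lemma}
\begin{proof}
If $\chi_v$ vanishes on $X$, take $\mathbf m_{iv}=0$. Otherwise call $v$ \emph{touched}, and let $t_v$ be the clock of some point of $X$ at which $\chi_v\ne0$. Each level has at most $|X|$ touched nodes. Let $v$ be touched and of level $k_\ell$. The feature with $s=0$ and $u=v$ always gives a solution of norm $1$.

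For $1\le s\le(\ell-1)\wedge(p-\ell)$, call $v$ \emph{$s$-isolated} if no $(t,y)\in X$ satisfies
\begin{equation}\label{annulus}
\bar r_{\ell-s}/2<\max(|t-t_v|,\|y\|)<4\bar r_{\ell+s}.
\end{equation}
Suppose $v$ is $s$-isolated, and let $u^\pm=(k_{\ell\pm s},a^\pm)$ be the cells nearest to $t_v$. At points below the range \eqref{annulus}, both $\chi_{u^\pm}$ equal $1$. At points above it, $\chi_{u^\pm}$ and $\chi_v$ all vanish. Hence
\[
\chi_v=\chi_v(a^-,0)\,\chi_{u^+}+\big(\chi_v-\chi_v(a^-,0)\big)\chi_{u^-}\quad\text{on }X,
\]
which gives a solution with $\|\mathbf m_{iv}\|^2\le2\lambda^{-2s}$. We use the largest available $s$. It now suffices to show, for each $s\ge1$, that at most $Cs|X|$ touched nodes are not $s$-isolated. Indeed, this gives $\sum_v\|\mathbf m_{iv}\|^2\lesssim\sum_{s\ge0}\lambda^{-2s}(s+1)|X|\lesssim|X|$.

The levels with $\ell\le s$ or $\ell>p-s$ contribute at most $2s|X|$ nodes. For the other levels consider the set $X'=\{t,\ t+\|y\|:(t,y)\in X\}\subset\R$, which has fewer than $2|X|$ gaps between consecutive points. Put $a_\ell=\bar r_{\ell-s}/4$ and $a'_\ell=16\bar r_{\ell+s}$. If some point satisfies \eqref{annulus}, then $X'$ contains a point whose distance from $t_v\in X'$ lies in $(a_\ell,a'_\ell/2)$. Walk from $t_v$ towards it, gap by gap, until the distance covered first reaches $a_\ell$. The lengths $g$ of these gaps satisfy $g<a'_\ell/2$ and $\sum(1\wedge g/a_\ell)\ge1$. Consequently
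\[
\sum\big[(1\wedge g/a_\ell)-(1\wedge g/a'_\ell)\big]\ge1/2 .
\]
Each of these gaps has an endpoint within $a_\ell$ of $t_v$, so a gap serves at most four nodes of a level. For fixed $g$, the function $a\mapsto1\wedge g/a$ is monotone with values in $[0,1]$. Since $\bar r_{\ell+1}\ge2\bar r_\ell$, no number lies in more than $2s+7$ of the intervals $[a_\ell,a_\ell']$. The brackets of one gap therefore sum over $\ell$ to at most $2s+7$. These levels thus contribute at most $16(2s+7)|X|$ nodes.
\end{proof}

\subsection*{Proof of Theorem~\ref{main}}
The upper bound is Theorem~\ref{upper}. For the lower bound define
\[
\hat f_i=\frac{4\alpha_{i0}}\nu\,\tilde F_0-\kappa\sum_k\theta_{ik}P_k+\gamma\,\Xi_i,\qquad\text{so that}\qquad\hat f:=\sum_i\hat f_i=\tilde F+\gamma\sum_i\Xi_i .
\]
Choose $\gamma>0$ small, depending only on $\nu$. On $\mathcal G$, Lemmas~\ref{chain} and~\ref{noisebound} give
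\begin{equation}\label{hard}
\nabla\hat f_i\text{ has modulus }C\alpha_i(\rho r),\qquad\hat f(0)-\inf\hat f\le CT,\qquad\|\nabla\hat f\|\ge\kappa/640\ \text{ if }\xi_T\le1 .
\end{equation}
The first property uses $\alpha_{i0}(r\wedge r^\nu)\le\alpha_i(\rho r)$.

\emph{Step 1: a simulated oracle.} Run an algorithm with a budget $\mathcal B$, stopping it before it spends more. We answer its queries using only products with $G$. We keep a set of \emph{found} nodes, initially empty, and a counter $J$, initially $0$. Let $\mathbf e_v,\mathbf e_j,\mathbf e_\varphi$ be the unit vectors that select rows of $G$. On a query $(i,z,x)$ we proceed as follows.
\begin{enumerate}
\item Request $Gy_k$ and $Gx_j$ for all blocks.
\item Declare found each node with $\ip{G_v}{y_k}>\|y_k\|/5$, and request its row $G^\top\mathbf e_v$.
\item In every $E_j$ replace the terms of unfound nodes by the constants $\theta_k^2$. If $J<T$ and $E_{J+1}<1/8$, request $G^\top\mathbf e_{J+1}$ and increase $J$ by one.
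\item For each $k\in\mathcal K_i$ request $G^\top\mathbf a_{ik}(z)$, where
\[
\mathbf a_{ik}(z)=-\kappa\theta_{ik}\sum_{v\text{ node of level }k}\chi_v(z)\,\mathbf e_v+\gamma\sum_{\varphi\text{ feature of }(i,k)}\varphi(z)\,\mathbf e_\varphi .
\]
\item Return the value and gradient of $\hat f_i$ with these $E_j$, leaving out the multiples of $G_j$ for $j>J$.
\end{enumerate}
The reply is a function of the requested products. For the output point we carry out only the first item.

Take $\delta=\frac1{10}\wedge\frac1{2R_1}$. There are at most $\mathcal B/\min_ic_i$ queries. So for large $d$, with probability at least $7/8$, both $\mathcal G$ and the conclusion of Lemma~\ref{gauss} hold. We work on this event and check that the replies are the true ones.

If $\|y_k/\theta_k-G_v\|\le1/4$, then $\|y_k/\theta_k\|\ge1/2$ and $\ip{G_v}{y_k}\ge\|y_k\|/4$, so $v$ is found. The term of an unfound node is therefore equal to $\theta_k^2$ near the query. Next let $J$ be the counter before the query. For $j>J$ we have $\mathbf e_j\perp\mathcal A$, hence $|\xi_j|\le2R_1\delta\le1$ and $Q_j=0$. It follows that $\partial_{\xi_j}F_0=0$ for $j>J+1$, and also for $j=J+1$ unless $E_{J+1}<1/8$. The terms left out are thus zero. The same argument shows that the output has $\xi_T\le1$ if the final counter is less than $T$.

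\emph{Step 2: the price of reaching $J=T$.} Suppose that the counter reaches $T$. For every $j$, the nodes that are active at $j$ and never found have $\sum\theta_k^2<1/8$. The sum of $\theta_k^2$ over all $j$ and all nodes active at $j$ is at least $T/4$. Hence
\begin{equation}\label{found}
\sum_{v\text{ found}}r_k\theta_k^2\ge T/16 .
\end{equation}
Let $X_i$ be the set of all points $z$ at which component $i$ is queried, and take the vectors $\mathbf m_{iv}$ of Lemma~\ref{mask} for $X_i$. Consider the query at which a node $v$ of level $k$ is first found, and let $\mathcal A$ be the span before that query. Then
\[
\tfrac15\|y_k\|<\mathbf e_v^\top Gy_k\le\big(\tfrac54\|\Pi_{\mathcal A}\mathbf e_v\|+\tfrac1{10}\big)\|y_k\|,
\]
so $\|\Pi_{\mathcal A}\mathbf e_v\|\ge2/25$. On the other hand, the vector
\[
\mathbf e_v+\sum_{i:\,k\in\mathcal K_i}\frac{\kappa\theta_{ik}}{\gamma\alpha_{ik}}\,\mathbf m_{iv}
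\]
is orthogonal to every $\mathbf a_{ik'}(z)$ with $z\in X_i$, to every $\mathbf e_j$, and to $\mathbf e_{v'}$ for $v'\neq v$. It is therefore orthogonal to $\mathcal A$. The vectors $\mathbf m_{iv}$ have disjoint supports for different $i$, so
\[
1\lesssim\|\Pi_{\mathcal A}\mathbf e_v\|^2\lesssim\sum_{i:\,k\in\mathcal K_i}(\theta_{ik}/\alpha_{ik})^2\|\mathbf m_{iv}\|^2 .
\]
Multiply by $r_k\theta_k^2$. By Lemma~\ref{select}(a), $r_k(\theta_k\theta_{ik}/\alpha_{ik})^2\lesssim r_k\beta_{ik}^2=r_0b^*c_i/\rho$. Summing over found nodes and using \eqref{found} and Lemma~\ref{mask}, we get
\[
T\lesssim\frac{b^*}\rho\sum_ic_i|X_i|\le\frac{b^*}\rho\,\mathcal B .
\]
So there is a budget $\mathcal B\asymp2^{\bar k}\rho/b^*$ for which the counter stays below $T$. With this budget, any output produced on our event has $\|\nabla\hat f\|\ge\kappa/640$.

\emph{Step 3: scaling.} Put $A=1280\tau/\kappa$ and $f_i(w)=nA\,C_1\rho\,\hat f_i\big(w/(C_1\rho)\big)$. By \eqref{hard}, $\nabla f_i$ has modulus $C\omega_i(r/C_1)\le CC_1^{-\nu}\omega_i(r)$, which is at most $\omega_i(r)$ for a large constant $C_1$. The gap of $f$ is at most $C_2\tau2^{\bar k}\rho$, where $C_2$ depends only on $\nu$. Let $\bar k$ be the largest integer with $2^{\bar k}\rho\le R/C_2$.

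If $R/b^*<40C_2\sum_ic_i$, Lemma~\ref{startup} already proves the theorem. Otherwise
\[
\sum_{k>\bar k}\sigma_k^2\le\frac{b^*\sum_ic_i}{2^{\bar k}\rho}\le\frac1{20},
\]
so \eqref{kbar} holds by Lemma~\ref{levels}(a). The construction then applies, the instance lies in $\mathcal F$ on $\mathcal G$, and $\mathcal B\asymp R/b^*$.

Suppose an algorithm has worst-case expected price at most $\mathcal B/8$. The probability that $\mathcal G$ holds and the algorithm exceeds the budget is at most $1/8$. So with probability at least $3/4$ the instance lies in $\mathcal F$ and the output has $\|\nabla f\|\ge2\tau$. Some instance in $\mathcal F$ then has $\E\|\nabla f(\hat x)\|^2\ge3\epsilon$, and the algorithm is not accurate. Hence $\Comp\gtrsim R/b^*$, and Lemma~\ref{startup} supplies the other term. \hfill$\square$

\section{Proofs for the applications}

\subsection*{Proof of Corollary~\ref{budgets}}
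Put $\ell_i=R/q_i$, $a_i=\alpha_i(\ell_i)$ and $\Sigma=\sum_ia_i^2=V(q)/\epsilon$. Choose the prices $c_i=\ell_ia_i^2$. For $b=1$ the curves $\alpha_i$ and $\beta_i$ cross at $r=\ell_i$. Beyond that point $\beta_i^2=a_i^2\ell_i/r$, and before it $\alpha_i\beta_i\le a_i^2(r/\ell_i)^{\nu-1/2}$. Since $\nu>1/2$, both $(\alpha_i\wedge\beta_i)^2$ and $\beta_i(\alpha_i\wedge\beta_i)$ have integral $\asymp a_i^2$ against $dr/r$. Lemma~\ref{scaling} gives $\mathcal E(1)\asymp\Sigma$.

For the first claim, decrease all $q_i$ by a common factor until $\Sigma=1$. Then $b^*\asymp1$ by Lemma~\ref{scaling}. The same two estimates give $\sum_k\delta_{ik}\le\sum_k\beta_{ik}(\alpha_{ik}\wedge\beta_{ik})\lesssim a_i^2$. Theorem~\ref{upper} bounds the calls to $f_i$ by $1+CRa_i^2/c_i=1+Cq_i$.

For the second claim we may assume $\mathcal E(1)\ge1$. Lemma~\ref{scaling} then gives $1/b^*\ge\mathcal E(1)^{3/2}$. By Theorem~\ref{main}, $R\Sigma=\sum_ic_iq_i\gtrsim R\Sigma^{3/2}$, so $\Sigma\lesssim1$. \hfill$\square$

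\subsection*{Proof of Corollary~\ref{entropy}}
Choose the unit of length so that $\bar\omega(1)=\tau$. Then $R=N$ and $\alpha_i(r)=\pi_ir^\nu$. Take $b=1$, so every $\beta_i$ equals $\beta=r^{-1/2}$. The range $r<1$ contributes at most $1/(2\nu)$ to $\mathcal E(1)$. For $r\ge1$ let $Y=\sum_i\beta(\alpha_i\wedge\beta)$, which is at least $\beta^2$. The inequality $X^2\ge\beta X-\beta^2/4$ with $X=\sum_I\alpha_i$ gives $\frac34Y\le\Psi_1\le Y$. Therefore
\[
\mathcal E(1)\asymp\sum_i\int_1^\infty\big(\pi_ir^{\nu-1/2}\wedge r^{-1}\big)\frac{dr}r\ \ge\ 1 .
\]
The two branches meet at $r=\pi_i^{-2/(1+2\nu)}$. The $i$-th integral is $\mathcal O(\pi_i)$ for $\nu<1/2$, equals $\pi_i\ln(e/\pi_i)$ for $\nu=1/2$, and is $\asymp\pi_i^{2/(1+2\nu)}$ for $\nu>1/2$. By Lemma~\ref{scaling}, $1/b^*=\mathcal E(1)^{(1+2\nu)/(2\nu)}$. Now apply Theorem~\ref{main}. \hfill$\square$

\subsection*{Proof of Corollary~\ref{variance}}
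The stated rates are those of Corollary~\ref{entropy} for about $B$ equal components. They change by a constant factor when $B$ does.

\emph{Upper bound.} Let $n'=1+\lceil10^5\mathcal S^*/\epsilon\rceil$. If $n'\ge n$, apply Theorem~\ref{upper}. Otherwise run Algorithm~\ref{alg} on $n'$ copies of $f$. Compute each anchor, and each difference that multiplies a coin, from one freshly drawn uniform component $f_l$. The differences remain conditionally unbiased and obey the bounds derived from \eqref{increment}, so Theorems~\ref{unbiased} and~\ref{biased} are unchanged. The only new error comes from the anchors, whose sum has mean-square error at most $\mathcal S^*/n'$. The coefficients of $2A_m-A_m^2$ have absolute sum at most $3$, so $(\E\bar e^2)^{1/2}$ grows by at most $3\sqrt{\mathcal S^*/n'}<0.01\tau$. The bound in \eqref{final} stays below $\tau$.

\emph{Lower bound.} For $n'\le n$, split $[n]$ into $n'$ groups with sizes $n_l\in[n/(2n'),2n/n']$. Take the hard instance for $n'$ equal moduli, in which $\hat f_l=\tilde F/n'+\gamma\Xi_l$ by symmetry. Give its $l$-th scaled component to every member of group $l$. The average is the scaled form of $\tilde F+\gamma\sum_l\vartheta_l\Xi_l$, with $\vartheta_l=n'n_l/n\le2$. Lemma~\ref{noisebound} allows these weights, so \eqref{hard} and the rest of the proof of Theorem~\ref{main} apply. The variance is at most $2n'A^2\gamma^2\sum_l\|\nabla\Xi_l\|^2\le Cn'\epsilon$.

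In Lemma~\ref{startup}, subtract $3\tau nx/n_l$ from every member of one group $l$. The variance is at most $18n'\epsilon$, and each group must be called with probability at least $1/2$. For $n'=1$ both constructions have variance zero. Taking $n'=\max\{1,\ n\wedge\lfloor\mathcal S^*/(C\epsilon)\rfloor\}\asymp B$ completes the proof. \hfill$\square$

\end{document}
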